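\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The false discovery rate of the Benjamini--Hochberg filter for
correlated $t$- and $F$-tests with few degrees of freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $m$ two-sided $t$-tests or $F$-tests on correlated Gaussian data,
each with its own variance estimate on $\nu$ degrees of freedom. With known
variances, correlation can push the false discovery rate (FDR) of the
Benjamini--Hochberg (BH) filter above its level $\alpha$. We show that the long
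tails produced by a small $\nu$ protect against this. If the multiple correlation
of each null variable with the others is bounded away from one, we obtain explicit
finite-sample bounds at small thresholds. For $t$-tests with the threshold capped
at about $\alpha m^{-\gamma}$, they give asymptotic control when
$\nu\le 2\gamma\log m/\log\log m$, whereas control fails when $\nu$ is
proportional to $\log m$. For fixed $\nu$ and rare alternatives, it is enough that
the pairwise correlations of the nulls stay away from $\pm1$. The filter with a
vanishing cap then controls the FDR asymptotically outside a set of levels of
vanishing measure, and at every level at which the number of rejections diverges.
Without the cap, these limits are exceeded by at most $C\exp(-c\alpha^{-2/\nu})$.
\end{abstract}

\textbf{keywords}: False discovery rate (FDR), correlated tests, long-tailed
distribution, rare alternatives, studentization, empirical null.

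\section{Introduction}

Many experiments measure thousands of correlated variables on a few units. With
Gaussian errors and a common linear design, the tests have the following canonical
form. Let $\Sigma$ be an $m\times m$ correlation matrix, possibly singular, and
take a matrix with $n=q+\nu$ independent $N(0,\Sigma)$ columns. Split its $i$-th
row into $Z_i\in\mathbb R^q$ and $W_i\in\mathbb R^\nu$. The hypothesis
$H_{0,i}:\delta_i=0$ is rejected for small values of
\begin{equation}\label{eq:model}
B_i=\frac{\|W_i\|^2}{\|Z_i+\delta_i\|^2+\|W_i\|^2}\,,\qquad i=1,\ldots,m\,.
\end{equation}
Its $p$-value satisfies $P_i\le t$ if and only if $B_i\le y(t)$, where $y(t)$ is
the $t$-quantile of the Beta$(\nu/2,q/2)$ distribution. This is the $F$-test. For
$q=1$ it is the two-sided $t$-test, and for $q=\nu=1$ the null $t$-statistic is
standard Cauchy. We write $\mathcal N$ for the set of true nulls, $s$ for the
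number of alternatives and $\varepsilon=s/m$. The effects $\delta_i$ are fixed and
arbitrary.

For a level $\alpha\in(0,1)$ and a cap $K\in\{1,\ldots,m\}$, the BH filter rejects
the
\[
R=\max\{k:\ P_{(k)}\le \alpha\min(k,K)/m\}
\]
smallest $p$-values, with $\max\emptyset=0$. The choice $K=m$ gives the ordinary
procedure of \citet{BH}. A smaller cap matters only if the ordinary procedure makes
more than $K$ rejections, and when $K\gg s$ nearly all of those are false. The
false discovery proportion (FDP) is the number of rejected nulls divided by
$R\vee1$, and the FDR is its expectation.

The FDR is at most $\alpha$ under independence and under positive regression
dependence \citep{BY}. It was long believed that the same holds for two-sided
Gaussian tests under any correlation. \citet{Dobriban} refuted this, and
\citet{Lei} showed that the worst-case ratio $\FDR/\alpha$ is unbounded as
$\alpha\to0$.

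Our starting point is the work of \citet{JM} on rare alternatives and independent,
long-tailed statistics. They stress that a shifted Cauchy statistic has a bounded
$p$-value density, so that the alternatives do not gather at zero, and they propose
to find them by filtering out a uniform layer of $p$-values. The same flatness has
a useful side. Given the other variables, a correlated null is itself a test on
shifted data. If $\nu$ is small, its conditional $p$-value density is nearly
constant near zero. Correlation then changes the height of the uniform layer but
hardly its shape. The height has mean one, and the FDR of the BH filter is linear
in it.

We make this argument precise in two settings. Section \ref{sec:two} assumes that
no null variable is nearly determined by the others. It gives finite-sample bounds
and finds, up to a factor $\log\log m$, the number of degrees of freedom at which
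the protection is lost. Section \ref{sec:three} keeps $\nu$ fixed, lets the
alternatives be rare and bounds only the correlations between pairs of nulls. The
matrix $\Sigma$ may then have rank of order $\log m$, so that no variable has any
noise of its own.

\section{The BH filter with long-tailed statistics}\label{sec:two}

Let $h_i$ be the squared multiple correlation of the $i$-th variable with all the
others under $\Sigma$, and put $\kappa_i=h_i/(1-h_i)$. In a factor model, $h_i$ is
at most the share of the variance due to the factors, whatever their number and
the signs of their loadings.

\subsection{Finite-sample bounds on the FDR}

\begin{theorem}\label{thm:finite}
Let $y=y(\alpha K/m)$, and suppose that $h_i<1$ and $\kappa_iy<1$ for all
$i\in\mathcal N$. Then
\[
\FDR\le\frac{\alpha}{m}\sum_{i\in\mathcal N}(1-\kappa_i y)^{-n/2}\,.
\]
If $K=m$, we also have
$\FDR\ge(\alpha/m)\sum_{i\in\mathcal N}(1+\kappa_i y)^{-n/2}$.
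\end{theorem}

\begin{proof}
Let $R_i$ be the number of rejections when $P_i$ is replaced by zero, and let
$\tau_i=\alpha\min(R_i,K)/m$. As for every step-up test, $H_{0,i}$ is rejected if
and only if $P_i\le\tau_i$, and in that case $R=R_i$ \citep[see][]{FZ}. Hence
\begin{equation}\label{eq:loo}
\FDR\le\frac{\alpha}{m}\sum_{i\in\mathcal N}\E\,L_i(\tau_i)\,,\qquad
L_i(t)=\frac{\P(P_i\le t\mid\text{the other rows})}{t}\,,
\end{equation}
with equality if $K=m$.

Fix $i\in\mathcal N$. Its row is a constant multiple of $\mu+\xi$, where
$\mu\sim N(0,\kappa_iI_n)$ is a function of the other rows and $\xi\sim N(0,I_n)$
is independent of them. Write $\xi=\chi\,(\sqrt{1-B}\,u_1,\sqrt B\,u_2)$. Here
$\chi^2\sim\chi^2_n$, $B\sim\mathrm{Beta}(\nu/2,q/2)$, the vectors $u_1,u_2$ are
uniform on the unit spheres of $\mathbb R^q$ and $\mathbb R^\nu$, and all four are
independent. The Gaussian likelihood ratio gives, for fixed $\mu$,
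\begin{equation}\label{eq:L}
L_i(t)=e^{-\|\mu\|^2/2}\,\E_\xi\big[e^{\langle\mu,\xi\rangle}\mid B\le y(t)\big]
=\E_B\big[g_\mu(\sqrt{1-B},\sqrt B)\mid B\le y(t)\big]\,,
\end{equation}
where
\[
g_\mu(a,b)=e^{-\|\mu\|^2/2}\,\E_{\chi,u_1,u_2}\exp\big(\chi\langle\mu,(au_1,bu_2)\rangle\big)\,.
\]
Given $\chi$, the last expectation is a product of two moment generating functions
of symmetric variables. So $g_\mu$ is nondecreasing in $a\ge0$ and in $b\ge0$, and
\[
g_\mu(\sqrt{1-y},0)\le L_i(t)\le g_\mu(1,\sqrt y)\qquad\text{for all }t\le\alpha K/m\,.
\]
These bounds do not involve $t$. Integrating first over $\mu$ and then over $\chi$,
\[
\E\,g_\mu(a,b)=(1+\kappa_i)^{-n/2}\,\E\exp\Big(\frac{\kappa_i(a^2+b^2)\chi^2}{2(1+\kappa_i)}\Big)
=\big(1+\kappa_i(1-a^2-b^2)\big)^{-n/2}\,.
\]
Inserting $a^2+b^2=1\pm y$ in (\ref{eq:loo}) completes the proof.
\end{proof}

\begin{remark}
Under independence both bounds equal $\alpha|\mathcal N|/m$. In the Cauchy case,
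$y(t)=\sin^2(\pi t/2)$. The ordinary filter at $\alpha=0.05$ then has $\FDR\le0.053$
whenever all null $h_i\le0.9$. For two groups of three units ($\nu=4$), with
$\alpha=0.05$, $K=m/100$ and null $h_i\le1/2$, the bound is $0.055$. Neither number
depends on $m$ or on the effects.
\end{remark}

\subsection{Large $m$ and growing degrees of freedom}

As $\nu$ grows, the tails become Gaussian. The next result shows how long the
protection lasts when $\varepsilon$ is at most of order $m^{-\gamma}$.

\begin{theorem}\label{thm:threshold}
Let $q=1$, fix $\alpha,\gamma,h\in(0,1)$ and let $K=\lceil m^{1-\gamma}\rceil$.
Denote by $\FDR^*_m$ the supremum of the FDR over all $\Sigma$ and $\delta$ with
$s\le K$ and $h_i\le h$ for all $i\in\mathcal N$.
\begin{enumerate}
\item[(a)] If $\nu\le2\gamma\log m/\log\log m$, then $\limsup\FDR^*_m\le\alpha$.
\item[(b)] If $\nu/\log m\to a\in(0,\infty)$, then $\liminf\FDR^*_m>\alpha$.
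\end{enumerate}
\end{theorem}

\begin{proof}
The Beta$(\nu/2,1/2)$ law has density at least $x^{\nu/2-1}/\pi$ and is
stochastically larger than Beta$(\nu/2,1)$. Therefore
\begin{equation}\label{eq:beta}
\frac{x^{\nu/2}}{2\nu}\le\P(B\le x)\le x^{\nu/2}\,,\qquad
t^{2/\nu}\le y(t)\le(2\nu t)^{2/\nu}\le4t^{2/\nu}\,.
\end{equation}
In case (a) this gives $y(\alpha K/m)\le16/\log m$. Thus $ny\to0$ and Theorem
\ref{thm:finite} applies.

For (b) we let a common factor steer the threshold, a device used by
\citet{Dobriban} and \citet{Lei}. Let $U=(U_1,U')\in\mathbb R\times\mathbb R^\nu$
consist of the first $n$ terms of a fixed sequence of independent standard Gaussian
variables, and fix $\beta\in(0,1)$. The null rows are standardized versions of
$\beta U/\sqrt n+\xi_i$, with independent $\xi_i\sim N(0,I_n)$, so that
$h_i\le\beta^2/n\to0$. There are two groups of alternatives. The first has
$k_1=\lfloor K/\log m\rfloor$ rows equal to $U$ and a common shift $\delta$. The
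second has $k_2=\lfloor m^{(1-\gamma)/2}\rfloor$ independent rows, with shifts so
large that all their $p$-values are below $\alpha/m$ with probability tending to
one. Put
\[
\gamma_1=\gamma,\quad\gamma_2=\frac{1+\gamma}{2},\quad y_j=e^{-2\gamma_j/a},\quad
x_j=\beta\sqrt{1-y_j},\quad\ell_j=e^{-x_j^2/2}\cosh(x_jU_1)\,.
\]

\emph{The nulls.} Let $t=m^{-\gamma_j+o(1)}$. By (\ref{eq:beta}), $y(t)\to y_j$, and
$B\to y_j$ in probability given $B\le y(t)$. Apply (\ref{eq:L}) with
$\mu=\beta U/\sqrt n$. For almost every $U$, we have $\|\mu\|^2\to\beta^2$, and
$\langle\mu,\xi\rangle$ converges in conditional law to
$x_ju_1U_1+N(0,\beta^2y_j)$ with independent summands. The exponentials are
uniformly integrable, because
$\E_{u_2}e^{z\langle u_2,U'\rangle}\le e^{z^2\|U'\|^2/(2\nu)}$ and
$\E e^{C\chi^2/n}$ stays bounded. Hence $L_i(t)\to\ell_j$. Given $U$, the number
$V(t)$ of null $p$-values in $[0,t]$ is binomial, so $V(t)/(mt)\to\ell_j$ in
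probability.

\emph{The first group.} Its common $p$-value is at most $t$ if and only if
$|U_1+\delta|\ge c(t)\|U'\|$, where $c(t)=\sqrt{1/y(t)-1}$. Let $c_m=c(\alpha K/m)$,
which tends to some $c>0$, and choose $\delta=c_m\sqrt\nu+1$. By (\ref{eq:beta}),
$c(\alpha k_1/m)=c_m+O(\log\nu/\nu)$. Up to events of vanishing probability, the
common $p$-value is therefore at most $\alpha k_1/m$ on
\[
\mathcal B_m=\{U_1+1\ge c_m(\|U'\|-\sqrt\nu)\}\,,
\]
and exceeds $\alpha K/m$ off $\mathcal B_m$.

\emph{The FDR.} Set $(j,k)=(1,k_1+k_2)$ on $\mathcal B_m$ and $(j,k)=(2,k_2)$
otherwise. In both cases, with probability tending to one, $k$ alternatives have
$p$-values at most $\alpha k/m$ and no other alternative can be rejected. Fix
$z\in(0,1)$ and let $t=\alpha k/(m(1-z))$, which is below $\alpha K/m$ for large
$m$. On $\{\alpha\ell_j>z\}$ we have $V(t)>zk/(1-z)$, up to an event of vanishing
probability. Then more than $mt/\alpha$ of the $p$-values lie in $[0,t]$, all of
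them are rejected, and $\FDP>z$. It follows that
\begin{equation}\label{eq:lower}
\liminf\FDR\ge\E\big[\min(1,\alpha\ell_1)\one\{T\ge-1\}+\min(1,\alpha\ell_2)\one\{T<-1\}\big]\,,
\end{equation}
where $T=U_1-cY$ and $Y\sim N(0,1/2)$ is independent of $U_1$.

As $\beta\to0$, $(\ell_j-1)/\beta^2$ tends to $(1-y_j)(U_1^2-1)/2$ and is dominated
by $C(1+U_1^2)e^{|U_1|}$. The right side of (\ref{eq:lower}) is thus
\[
\alpha+\tfrac12\alpha\beta^2(y_2-y_1)\,\E\big[(U_1^2-1)\one\{T\ge-1\}\big]+o(\beta^2)\,.
\]
With $v^2=\mathrm{Var}(T)$ and $\varphi$ the standard Gaussian density, the
expectation equals $-v^{-3}\varphi(1/v)<0$. Since $y_2<y_1$, any sufficiently small
fixed $\beta$ proves (b).
\end{proof}

\section{Control under a bound on pairwise correlations}\label{sec:three}

Theorem \ref{thm:finite} says nothing when the nulls are linear combinations of
other variables. We now replace its assumption by the following one, imposed on a
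sequence of models with $m\to\infty$.
\begin{enumerate}
\item[(P)] The numbers $q$, $\nu$ and $\rho\in[0,1)$ are fixed, $s=o(m)$, and
$|\Sigma_{ij}|\le\rho$ for all distinct $i,j\in\mathcal N$.
\end{enumerate}
Nothing is assumed about the effects or about correlations that involve an
alternative. Let $V(t)$ and $S(t)$ be the numbers of null and alternative
$p$-values in $[0,t]$, and let $N(t)=V(t)+S(t)$.

\subsection{Convergence of the small $p$-values as $m\to\infty$}

\begin{theorem}\label{thm:layer}
Assume (P). On an enlarged probability space there are $\sigma$-fields $\F_m$ and
$\F_m$-measurable variables $D_m\ge0$ and $\tilde P_j$, $j\notin\mathcal N$, such
that $\E D_m\le1$ and the following hold.
\begin{enumerate}
\item[(i)] $\max_{j\notin\mathcal N}|\log(P_j/\tilde P_j)|\to0$ in probability.
\item[(ii)] For fixed $x_1,\ldots,x_k>0$, the total variation distance between the
conditional laws, given $\F_m$, of $(V(x_l/m))_{l\le k}$ and
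$(\Pi(x_lD_m))_{l\le k}$ tends to zero in probability. Here $\Pi$ is an independent
Poisson process of rate one.
\item[(iii)] For every $\zeta>0$ and every sequence $t_m\to0$,
\[
\lim_{x\to\infty}\limsup_{m\to\infty}\,
\P\Big(\sup_{x/m\le t\le t_m}\Big|\frac{V(t)}{mt}-D_m\Big|>\zeta\Big)=0\,.
\]
\end{enumerate}
\end{theorem}

The idea is to resample a small part of the residuals. That part is large enough to
renew the smallest null $p$-values, but too small to move any alternative by much.
Define $\sigma$ by $\sigma^\nu=(m(s+1))^{-1/2}$. Because the alternatives are rare,
\begin{equation}\label{eq:sigma}
m\sigma^\nu\to\infty\,,\qquad s\sigma^\nu\to0\,.
\end{equation}
Let $\tilde W$ have the law of $\sqrt{1-\sigma^2}\,W$ and let $G^{(1)},G^{(2)},\ldots$
have the law of $W$, all independent of each other and of $Z$. Each copy
$W^{(b)}=\tilde W+\sigma G^{(b)}$ yields $p$-values $P_i^{(b)}$ and counts
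$V^{(b)}(t)$. We take $W=W^{(1)}$, let $\F_m$ be generated by $Z$ and $\tilde W$, and
put
\[
D_m=\E[V(1/m)\mid\F_m]\,,\qquad\text{so that}\quad\E D_m=|\mathcal N|/m\,.
\]
Two propositions prepare the proof.

Write $\Sigma_{ij}=\langle v_i,v_j\rangle$ with unit vectors $v_i$, and let
$\eta=\sqrt{(1-\rho)/2}$. Distinct null vectors are at least $2\eta$ apart, and each
is at distance at least $\eta$ from the line spanned by any other. If several of
them lie within $\eta/2$ of a subspace, their projections are $\eta$-separated points
of its unit ball. With $C_k=(1+2/\eta)^k$, this shows that
\begin{equation}\label{eq:pack}
\text{at most $C_k$ null vectors lie within $\eta/2$ of a subspace of dimension at most $k$.}
\end{equation}
For a tuple $(i_1,\ldots,i_k)$ of nulls, let $d_l$ be the distance from $v_{i_l}$ to
the span of $v_{i_1},\ldots,v_{i_{l-1}}$, with $d_1=1$.

\begin{prop}\label{prop:count}
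Fix $k$ and let $\theta=\eta^2/(4k)$. For $2\le l\le k$, the number of $l$-tuples of
distinct nulls with $d_1,\ldots,d_{l-1}\ge\theta>d_l$ is $o(m^{l-1})$.
\end{prop}

\begin{proof}
For such a tuple, $v_{i_l}$ is within $\theta$ of its projection
$\sum_{j<l}a_jv_{i_j}$. The first $l-1$ vectors have Gram determinant at least
$\theta^{2k}$, so $\sum|a_j|\le A$ for a constant $A$.

Fix $j<l$. As $v_{i_l}$ is at distance at least $\eta$ from the line through
$v_{i_j}$, we have $\sum_{j'\ne j}|a_{j'}|\ge\eta/2$. Thus $l\ge3$ and
$|a_{j'}|\ge\eta/(2k)$ for some $j'\ne j$. The vector $v_{i_{j'}}$ then lies within
$\eta/2$ of the span of the other $l-1$ vectors. By (\ref{eq:pack}), for any set
$\mathcal S$ of pairs, at most $kC_k|\mathcal S|m^{l-3}$ of our tuples have
$(i_j,i_l)\in\mathcal S$.

Let $v_i^\perp$ be the component of $v_i$ orthogonal to the $J$ leading eigenvectors
of $\sum_{i\in\mathcal N}v_iv_i^\top$. The sum of
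$\langle v_i^\perp,v_{i'}^\perp\rangle^2$ over pairs of nulls is the sum of the
remaining squared eigenvalues, which is at most $m^2/J$. Let $\mathcal S$ consist of
the pairs $(i,i')$ for which
\[
|\langle v_i^\perp,v_{i'}^\perp\rangle|>\eta^2/(16A)\qquad\text{or}\qquad\|v_{i'}^\perp\|\le\eta/2\,.
\]
Then $|\mathcal S|\le Cm^2/J+C_Jm$, with $C$ independent of $J$. Each of our tuples
has $(i_j,i_l)\in\mathcal S$ for some $j<l$. Otherwise $x=\|v_{i_l}^\perp\|>\eta/2$
would satisfy $x^2\le\theta x+\eta^2/16<x^2$. Letting $m\to\infty$ and then
$J\to\infty$ gives the claim.
\end{proof}

\begin{prop}\label{prop:moments}
For each $k$ there is a bounded sequence $M_{k,m}$ with the following property. For
any copies $b_1,\ldots,b_k$ and any $t_1,\ldots,t_k\to0$ with $\liminf mt_l>0$,
\[
\sum_{i_1,\ldots,i_k\in\mathcal N\ \mathrm{distinct}}
\P\big(P^{(b_l)}_{i_l}\le t_l\text{ for all }l\big)=(M_{k,m}+o(1))\prod_{l=1}^kmt_l\,.
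\]
\end{prop}

\begin{proof}
We have $P_i=\Psi(\|W_i\|/\|Z_i+\delta_i\|)$, where $\Psi$ is the distribution function
of a ratio $\chi_\nu/\chi_q$ of independent chi variables. The function $\Psi(r)/r^\nu$
is nonincreasing and equals $c_0+O(r^2)$. Here $c_0$ is the volume of the unit ball
of $\mathbb R^\nu$ times $(2\pi)^{-\nu/2}\E\|Z_1\|^\nu$. So $r(t)=\Psi^{-1}(t)$
satisfies $c_0r(t)^\nu=t(1+O(t^{2/\nu}))$ for $t\le1/2$. Put
$w_i=\|Z_i\|^\nu/\E\|Z_i\|^\nu$.

Given $Z$ and the $G^{(b)}$, the event $P^{(b_l)}_{i_l}\le t_l$ says that
$\tilde W_{i_l}$ lies in the ball with center $-\sigma G^{(b_l)}_{i_l}$ and radius
$\|Z_{i_l}\|r(t_l)$. Call a tuple regular if all $d_l\ge\theta$. Its Gram matrix
$\Gamma$ then has a bounded inverse, and the joint density of the $\tilde W_{i_l}$ at
a point $z$ equals
$(2\pi(1-\sigma^2))^{-k\nu/2}(\det\Gamma)^{-\nu/2}(1+O(\|z\|^2))$. Integrating over
the balls and taking expectations gives, uniformly over regular tuples,
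\begin{equation}\label{eq:regular}
\frac{\P(P^{(b_l)}_{i_l}\le t_l\text{ for all }l)}{\prod_lt_l}
=(\det\Gamma)^{-\nu/2}\,\E\prod_lw_{i_l}+O\big(\sigma^2+\max_lt_l^{2/\nu}\big)\,.
\end{equation}
Let $M_{k,m}$ be $m^{-k}$ times the sum of the leading terms over all regular tuples.

For an arbitrary tuple, the conditional density of $\tilde W_{i_l}$ given its
predecessors is at most a constant times $d_l^{-\nu}$. Hence, for $t_l\le1/2$,
\begin{equation}\label{eq:any}
\P\big(P^{(b_l)}_{i_l}\le t_l\text{ for all }l\mid Z\big)\le\prod_l\min\big(1,\,C'w_{i_l}t_ld_l^{-\nu}\big)\,,
\end{equation}
where $C'$ depends only on $q$ and $\nu$. By H\"older's inequality and
$\liminf mt_l>0$, the unconditional probability is at most $C\prod_lt_le_l$, with
$e_l=\min(m,d_l^{-\nu})$. Whatever the earlier indices, (\ref{eq:pack}) gives
$\sum_{i_l}e_l\le Cm$. Now classify the irregular tuples by the first $l$ with
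$d_l<\theta$. By Proposition \ref{prop:count} there are $o(m^{l-1})$ choices of
$(i_1,\ldots,i_l)$, and each has $e_1\cdots e_l\le\theta^{-k\nu}m$. The sum of
$\prod_le_l$ over irregular tuples is therefore $o(m^k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:layer}]
(i) Let $\tilde P_j=\Psi(\|\tilde W_j\|/\|Z_j+\delta_j\|)$. The probability that
$\sigma\|G^{(1)}_j\|>\zeta\|\tilde W_j\|$ for some alternative $j$ is at most
$Cs(\sigma/\zeta)^\nu$, which vanishes by (\ref{eq:sigma}). The claim follows from
$|\log(\Psi(r)/\Psi(r'))|\le\nu|\log(r/r')|$.

(ii) Let $T_b$ count the $k$-tuples of distinct nulls with
$P^{(b)}_{i_l}\le x_l/m$ for all $l$, and put $X=\prod_lx_l$. The copies are
independent given $\F_m$, so
\begin{equation}\label{eq:square}
\E\big(\E[T_1\mid\F_m]-XD_m^k\big)^2
=\E\,T_1T_2-2X\,\E\Big[T_1\prod_{b=2}^{k+1}V^{(b)}(1/m)\Big]+X^2\,\E\prod_{b=1}^{2k}V^{(b)}(1/m)\,.
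\end{equation}
Each product counts $2k$-tuples in which an index can be repeated only across
different copies. Since $\P(P_i^{(b)}\le x/m\mid\F_m)\le Cw_i/(m\sigma^\nu)$, the
probability that some null has a $p$-value below $x/m$ in two given copies is
$O(1/(m\sigma^\nu))\to0$. By Proposition \ref{prop:moments}, the counts
$V^{(b)}(x/m)$ have bounded moments of every order. The Cauchy--Schwarz inequality
thus shows that tuples with a repeated index contribute $o(1)$. Applying
Proposition \ref{prop:moments} to the others, (\ref{eq:square}) equals
$(1-2+1)X^2M_{2k,m}+o(1)\to0$.

This holds for every $k$ and all $x_l$, equal or not. All conditional factorial
moments therefore approach, in probability, those of a Poisson process of rate $D_m$.
The sequence $D_m$ is tight and Poisson vectors are determined by their moments. The
method of moments, applied along subsequences on which these countably many
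differences vanish almost surely, gives (ii).

(iii) Let $Y(t)=V(t)/(mt)$ and $t_*=m^{-1/2}$. Proposition \ref{prop:moments} and
the preceding argument show that $\E Y(t_*)^2$ and $\E D_m^2$ equal $M_{2,m}+o(1)$,
while $\E[Y(t_*)D_m]\ge M_{2,m}+o(1)$. Hence $Y(t_*)-D_m\to0$ in $L^2$.

Every pair of distinct nulls is regular. When only one copy is involved,
(\ref{eq:regular}) holds without the term $\sigma^2$, because we can integrate over
$W$ itself. Its leading terms cancel in the following square, so that for $t\le1/2$,
\[
\E\big(Y(t)-Y(t_*)\big)^2\le C\Big(\frac1{mt}+t^{2/\nu}+m^{-1/2}+m^{-1/\nu}\Big)\,.
\]
Fix $\omega>0$ and sum this over the $O(\log m)$ points $t=(1+\omega)^jx/m$,
$j\ge0$, up to $(1+\omega)t_m$. The sum is at most $C_\omega/x+o(1)$, and
Chebyshev's inequality gives the claim on this grid. Between neighboring grid points
$t'<t''$ we have $Y(t')/(1+\omega)\le Y(t)\le(1+\omega)Y(t'')$. As $D_m$ is tight and
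$\omega$ is arbitrary, (iii) follows.
\end{proof}

\subsection{Asymptotic control of the FDR}

\begin{theorem}\label{thm:pairwise}
Assume (P), and let $\FDR_m(\alpha)$ be the FDR of the filter with a cap satisfying
$K\to\infty$ and $K=o(m)$.
\begin{enumerate}
\item[(a)] $\int_0^1(\FDR_m(\alpha)-\alpha)_+\,d\alpha\to0$.
\item[(b)] At a given level, $\limsup\FDR_m(\alpha)\le\alpha$ if $R\to\infty$ in
probability, or if $s=0$.
\item[(c)] For the ordinary filter ($K=m$), statements (a) and (b) hold with the bound
$\alpha$ replaced by $\alpha+C\exp(-c\alpha^{-2/\nu})$. The constants $C,c>0$ depend
only on $q,\nu,\rho$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\zeta\in(0,1/5]$ and consider levels $\alpha\ge\zeta$. Let $\Omega$ be the event
that
\[
|V(t)/(mt)-D_m|\le\zeta\ \text{ for }\ \zeta k_0/m\le t\le K/m\,,\qquad
\frac1{1+\zeta}\le\frac{P_j}{\tilde P_j}\le1+\zeta\ \text{ for }j\notin\mathcal N\,.
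\]
By Theorem \ref{thm:layer} we can fix the integer $k_0$ so that $\P(\Omega^c)\le\zeta$
for large $m$. We may also suppose that $K>4k_0$.

\emph{Many rejections.} With $\tau=\alpha\min(R,K)/m$ and $R\ge1$,
\begin{equation}\label{eq:fdp}
\FDP\le\alpha\,V(\tau)/(m\tau)\,,\qquad\text{with equality if }R\le K\,.
\end{equation}
Hence $\FDP\le\alpha(D_m+\zeta)$ on $\Omega\cap\{R>k_0\}$. Since $\E D_m\le1$, this
proves (b) when $R\to\infty$.

\emph{Few rejections.} Let $R'=\max\{k\le4k_0:N(\alpha k/m)\ge k\}$ and
$Q=\min\{1,V(\alpha R'/m)/(R'\vee1)\}$. Then $\FDP=Q$ whenever $R\le4k_0$. Define
$\tilde Q$ in the same way, with $S(t)$ replaced by
$\tilde S(t)=\#\{j:\tilde P_j\le t\}$. If $Q\ne\tilde Q$, then $\alpha k/m$ lies
between the $l$-th smallest of the alternative $P_j$ and the $l$-th smallest
$\tilde P_j$, for some $k,l\le4k_0$. The set of such $\alpha\in(0,1)$ has length at most
$16k_0^2\max_j|\log(P_j/\tilde P_j)|$. Thus $\int_0^1\P(Q\ne\tilde Q)\,d\alpha\to0$.

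Suppose for a moment that, given $\F_m$, the null values $mP_i$ form a Poisson process
of rate $D_m$. Let $R^0$ be the value of $R'$, computed with $\tilde S$, after a point is
added at zero. If a point added at $x$ lies below the resulting threshold, moving it
to zero does not change $R'$. The Mecke formula \citep[Theorem 4.1]{LP} equates the
expected sum over the points of a Poisson process with the integral over one added
point. It bounds the conditional mean of $\tilde Q$ by
\[
D_m\int_0^\infty\E\big[\one\{x\le\alpha R^0\}/R^0\mid\F_m\big]\,dx=\alpha D_m\,.
\]
Now $\tilde Q\in[0,1]$ depends on the nulls only through $V(\alpha k/m)$, $k\le4k_0$.
Theorem \ref{thm:layer}(ii) therefore gives, in the actual model,
\begin{equation}\label{eq:few}
\E[\tilde Q\mid\F_m]\le\alpha D_m+\Delta_m\,,\qquad0\le\Delta_m\le1\,,\quad\E\Delta_m\to0\,.
\end{equation}

\emph{Deciding between the two cases.} Let $\tilde N(t)=\tilde S(t)+D_mmt$ and define
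the $\F_m$-measurable level
\[
\Lambda=\inf\{a>0:\ \tilde N(ax/m)\ge x\text{ for some real }x\in[2k_0,K]\}\,.
\]
Note that $(1+\zeta)/(1-\zeta)\le e^{3\zeta}$. We claim that on $\Omega$,
\begin{equation}\label{eq:decide}
R>4k_0\ \Longrightarrow\ \Lambda\le\alpha e^{3\zeta}\,,\qquad
\Lambda<\alpha e^{-3\zeta}\ \Longrightarrow\ R>k_0\,.
\end{equation}
For the first implication, let $k=\min(R,K)$ and $t=\alpha k/m$. Then
$\tilde N((1+\zeta)t)\ge N(t)-\zeta k\ge(1-\zeta)k$, and we take $x=(1-\zeta)k$. For
the second, choose $x\in[2k_0,K]$ with $\tilde N(\alpha e^{-3\zeta}x/m)\ge x$ and let
$t=(1+\zeta)\alpha e^{-3\zeta}x/m$. Then $t\le\alpha(1-\zeta)x/m$ and
$N(t)\ge(1-\zeta)x$, so $R\ge\lceil(1-\zeta)x\rceil>k_0$.

With $\mathcal E=\{\Lambda\le\alpha e^{3\zeta}\}\in\F_m$, it follows that
\[
\FDP\le\alpha(D_m+\zeta)\one_{\mathcal E}+\tilde Q\,\one_{\mathcal E^c}
+\one_{\Omega^c}+\one\{Q\ne\tilde Q\}+\one\{|\log(\Lambda/\alpha)|\le3\zeta\}\,.
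\]
By (\ref{eq:few}), the first three terms have expectation at most
$\alpha+2\zeta+o(1)$. The integral of the last term over $\alpha\in(0,1)$ is at most
$6\zeta$, and the levels below $\zeta$ contribute at most $\zeta$. By dominated
convergence the integral in (a) has upper limit at most $9\zeta$, which proves (a).

If $s=0$, then $Q=\tilde Q$ and $\Lambda=1/D_m$. On $\mathcal E$ we have
$\FDP\le1\le\alpha e^{3\zeta}D_m$. On $\mathcal E^c$ we use (\ref{eq:decide}) and
(\ref{eq:few}). Hence $\FDR_m(\alpha)\le\alpha e^{3\zeta}+\zeta+o(1)$, which
completes (b).

\emph{The ordinary filter.} Enlarging $C$, we may suppose that $\alpha\le1/2$. Let
$\bar w=1+m^{-1}\sum_{i\in\mathcal N}w_i$. Summing (\ref{eq:any}) over all tuples and
using (\ref{eq:pack}) gives
\[
\E[V(t)^k\mid Z]\le(C''mt\bar w+C_k)^k\,,
\]
with $C''$ independent of $k$. For fixed $t\le1/2$, Markov's inequality yields
$\limsup\P(V(t)>2C''mt\bar w)\le2^{-k}$ for every $k$. Apply this at the points
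$t=2^{-j}$. By a diagonal argument there is a sequence $t_m\to0$ such that, with
probability tending to one, $V(t)\le4C''mt\bar w$ on $[t_m,1/2]$.

Choose a cap $K=o(m)$ with $K\to\infty$ and $K\ge\max(2s,m\sqrt{t_m})$. The ordinary
and capped filters agree unless the ordinary one makes $R>K$ rejections. In that case
$t=\alpha R/m$ lies in $[t_m,1/2]$ for large $m$, and $V(t)\ge R/2=mt/(2\alpha)$.
Hence
\[
\P(R>K)\le\P\big(\bar w\ge1/(8C''\alpha)\big)+o(1)\,.
\]
Minkowski's inequality gives $(\E\bar w^k)^{1/k}\le Ck^{\nu/2}$ for all $k\ge1$. The
last probability is therefore at most $C\exp(-c\alpha^{-2/\nu})$. On $\{R\le K\}$ the
bounds on the FDP proved above apply, and (c) follows.
\end{proof}

\begin{remark}
Part (a) allows a set of exceptional levels whose measure vanishes. If the level is
drawn uniformly from $[\alpha-\zeta,\alpha]$, independently of the data and for any
fixed $\zeta\in(0,\alpha)$, the capped filter has $\limsup\FDR\le\alpha$ under (P)
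alone.
\end{remark}

\subsection{Estimating the false discovery proportion}

The FDR is restored, but the FDP still varies with $D_m$. This single number can be
read from the $p$-values, without estimating $\Sigma$.

\begin{prop}\label{prop:fdp}
In the setting of Theorem \ref{thm:pairwise}, let $t_m\to0$ with $(s+1)/(mt_m)\to0$,
and put $\hat D=N(t_m)/(mt_m)$. If $R\to\infty$ in probability, then
$(\FDP-\alpha\hat D)\one\{R\le K\}\to0$ in probability. If the capped filter is run at
level $\alpha/\max(1,\hat D)$ and its number of rejections tends to infinity in
probability, then $\P(\FDP>\alpha+\zeta)\to0$ for every $\zeta>0$.
\end{prop}

\begin{proof}
Theorem \ref{thm:layer}(iii) and $S(t_m)\le s$ give $\hat D-D_m\to0$ in probability.
In particular $\hat D$ is tight. In both cases the threshold $\tau$ satisfies
$\tau\le K/m\to0$ and $m\tau\to\infty$ in probability. So $V(\tau)/(m\tau)-\hat D\to0$
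in probability, and both claims follow from (\ref{eq:fdp}).
\end{proof}

\section{Discussion}

\subsection{The BH filter under Gaussian dependence}

Conditioning each null on the remaining variables, as in (\ref{eq:loo}), was used by
\citet{SZ} to build shifted versions of the BH test. \citet{SG} bound the FDR under
decaying correlations. \citet{Sun} explains the behavior of the FDR for $z$-tests
through the identity (\ref{eq:fdp}), gives an expansion for weak correlation and dense
alternatives, and lists the sparse regime as open. \citet{Wei} proves a small-level
calibration result for two-sided Student tests under a width condition on the null
correlations. That paper also reports an example with three nulls, $\nu=1$ and a
correlation matrix depending on the level, in which the level is exceeded. We know of
no earlier result that recovers a fixed nominal level for separately studentized
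statistics under general strong correlation of either sign.

\subsection{Poisson limits and the origin of the long tails}

\citet{CH} showed that, for weakly dependent statistics, light tails prevent extreme
values from clustering, while heavy-tailed disturbances can produce clusters. Our long
tails have another origin. A small $p$-value means that $W_i$ is close to zero, which
is an event in the center of a Gaussian distribution. Part (ii) of Theorem
\ref{thm:layer} is therefore related to the local Poisson limits of \citet{BK} and
\citet{BSS}, where most pairs of vectors are nearly orthogonal. The use of factorial
moments together with a count of degenerate tuples follows that literature. The FDR
requires two further facts: the Poisson limit must hold given close approximations to
the alternative $p$-values, and the same rate must govern all larger vanishing
thresholds.

\subsection{Empirical nulls and uniform filtering}

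\citet{Efron} showed that correlation distorts the realized null distribution, and
\citet{FHG} estimate the resulting FDP by removing the principal factors of a known
$\Sigma$. Proposition \ref{prop:count} uses the same spectral decomposition, but only
inside a proof. Under (P), the empirical null near zero has the single parameter $D_m$.
For a uniform filter in the sense of \citet{JM}, this means that the layer to be
deleted near zero is still flat, with height $\hat D$ in place of one.

\subsection*{Conclusions}

Few degrees of freedom are costly in power, since rare effects must be large before
the BH filter finds them \citep{Chi}. In return, and within the conditions stated
above, the error rate of the filter is almost unaffected by correlation. All our
results rely on Gaussian data. Two questions remain unsettled here. Theorem
\ref{thm:threshold} does not decide what happens for $\nu$ between the orders
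$\log m/\log\log m$ and $\log m$. We also do not know whether the exceptional levels
allowed by Theorem \ref{thm:pairwise}(a) can actually occur.

\end{document}
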